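\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ps}{\mathscr P}
\newcommand{\As}{\mathscr A}
\newcommand{\Bs}{\mathscr B}
\newcommand{\Cs}{\mathscr C}
\newcommand{\Os}{\mathscr O}
\newcommand{\M}{\mathcal M}
\newcommand{\Uad}{\mathscr U_{\mathsf{ad}}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{Identifiability of nonlinear stochastic differential equations\\ from their mean response}
\author{Claude}
\date{Autonomous unpublished manuscript}

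\begin{document}
\maketitle

\begin{abstract}
Stochastic differential equations (SDEs) are often calibrated by fitting the mean of an output under deterministic controls. For a linear SDE with a linear output, averaging erases the noise. We prove two uniqueness theorems which show that nonlinear SDEs of dimension at least two behave differently. The first concerns analytic SDEs with a deterministic initial state. Under a reachability and an observability condition, the mean response determines the minimal state dimension within a given model class. In that dimension it determines drift, noise covariance and output up to a local change of coordinates. In the class of SDEs controlled through the drift, both conditions hold generically with one scalar control, for every nonconstant output. The second theorem concerns smooth elliptic SDEs on closed manifolds that satisfy irreducibility and bracket conditions. Among these, the mean response of any nonconstant output determines the manifold, the SDE, the output and the initial distribution up to a diffeomorphism. The conditions are generic among SDEs that are reversible at zero control. Linear equations and the stochastic Prandtl-Tomlinson bath model serve as examples.
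\end{abstract}

\section{Introduction}

Many experiments on noisy systems follow the same pattern. A protocol is applied, one quantity is recorded, and the records are averaged over many repetitions. A stochastic differential equation (SDE) is then fitted to the averages. The fitted equation usually contains variables that were neither driven nor observed, together with noise that was averaged out of the data.

Our starting point is the work of Bartsch, Denk and Volkwein \cite{BDV}. They develop an adjoint calculus for tracking functionals that depend on the mean of an SDE with deterministic controls. Their motivation is microrheology, where a hidden bath is to be inferred from one tracer particle in a movable trap \cite{Mueller}. They show how to compute a fit. Whether a fit reveals the hidden system is a separate question, which leads to the problem
\begin{equation}\label{eq:problem}
\left\{
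\begin{aligned}
&\text{find all SDEs, with their state spaces and outputs }h,\text{ such that}\\
&\int_0^T\big|\E[h(\bm X^u(t))]-c^{\mathsf d}(u,t)\big|^2\,\dd t=0\quad\text{for every control }u\in\Uad .
\end{aligned}\right.
\end{equation}
Here the data $c^{\mathsf d}$ are the \emph{mean response} of an unknown SDE. Three lines of research are close to \eqref{eq:problem}:
\begin{itemize}
\item For ordinary differential equations, \eqref{eq:problem} is the uniqueness problem of realization theory. Minimal realizations are unique up to a change of coordinates. This is due to Kalman \cite{Kalman} for linear systems and to Sussmann, Jakubczyk and Fliess \cite{Sussmann,Jakubczyk,Fliess83} for nonlinear ones; see also \cite{HK}. These theories use that a control leads to a point of the state space, or that the generators are derivations. Both properties are lost in the presence of noise.
\item One can use fluctuations as data. Linear stochastic realization theory starts from covariances \cite{LP}. Recent nonlinear results start from path laws or delay embeddings \cite{Wang,Garcia}. Such data contain products of observations, whereas the data in \eqref{eq:problem} are linear in $h$.
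\item One can fix the form of the equation and ask only for its parameters. Browning et al.\ \cite{Browning} do this through moment equations, for linear and for certain two-dimensional nonlinear SDEs.
\end{itemize}

In the present paper we prove two uniqueness theorems for \eqref{eq:problem} in dimension $d\ge2$. Neither the dimension nor a parametric form of the coefficients is assumed to be known.

Theorem \ref{thm:main} treats analytic SDEs with a deterministic initial state and possibly degenerate noise. Suppose that the true model is observable, and reachable within a model class $\Cs$, in the sense of Definition \ref{def:minimal}. Then every solution of \eqref{eq:problem} in $\Cs$ has dimension at least $d$, and every solution of dimension $d$ is locally the true model in other coordinates. No reachability or observability is required of the competing model. For the class of all SDEs controlled through the drift, Proposition \ref{prop:generic} verifies the hypotheses outside an algebraic hypersurface in a space of finite Taylor jets. One scalar control and any nonconstant output suffice.

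Theorem \ref{thm:compact} allows smooth coefficients and an arbitrary unknown initial distribution, such as thermal equilibrium. In exchange, both models are elliptic, live on closed manifolds and satisfy Assumption \ref{ass:compact}. This assumption is generic among models that are reversible at zero control (Proposition \ref{prop:generic2}).

To our knowledge, these are the first theorems that recover the hidden state space, drift and noise covariance of a general nonlinear SDE from mean responses alone. Both proofs begin with the classical Hankel argument for bilinear systems \cite{Fliess74}, which matches the two models only as linear systems on infinite-dimensional spaces. The main work is to show that this match comes from a map of states. For intertwiners that preserve positivity this is known for heat semigroups \cite{ABE}, but no positivity is available here. Our order-by-order reduction is in the spirit of Duistermaat and Singer \cite{DS}. We prove uniqueness for exact data and do not obtain stability estimates.

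The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and proves an algebraic lemma. Section \ref{sec:state} introduces the state equation and the two hypotheses. The uniqueness theorems are proved in Sections \ref{sec:fixed} and \ref{sec:random}. Section \ref{sec:examples} contains counterexamples and the bath model of \cite{BDV}.

\section{Notation and preliminaries}\label{sec:prelim}

Let $\Ps=\R[\xi_1,\dots,\xi_d]$, and let $\Ps_j$ be the space of homogeneous polynomials of degree $j$. The spaces $\Ps_{\le j}$ and $\Ps_{\ge j}$ are the corresponding sums. We regard $r\in\Ps$ as the functional
\[
r[f]=(r(\partial)f)(0)
\]
on formal power series $f\in\R[[x_1,\dots,x_d]]$. The polynomial $1$ is evaluation at the origin and is denoted by $\delta$.

A formal differential operator of order at most $m$ is a sum $D=\sum_{|\beta|\le m}\sum_\alpha c_{\alpha\beta}x^\alpha\partial^\beta$. Its symbol is $\sigma_m(D)=\sum_{|\beta|=m}\sum_\alpha c_{\alpha\beta}x^\alpha\xi^\beta$. It acts on $\Ps$ from the right by $(r\cdot D)[f]=r[Df]$. Since $r\cdot x^\alpha\partial^\beta=\xi^\beta\partial_\xi^\alpha r$, we have
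\begin{equation}\label{eq:components}
r\cdot D=\sum_{k\ge0}D_kr,\qquad D_k=\sum_{|\beta|-|\alpha|=m-k}c_{\alpha\beta}\,\xi^\beta\partial_\xi^\alpha .
\end{equation}
The operator $D_k$ maps $\Ps_j$ to $\Ps_{j+m-k}$. Because $|\beta|\le m$, it has order at most $k$ as a differential operator in $\xi$. In particular, $D_0$ is multiplication by $\sigma_m(D)(0,\xi)$.

A \emph{weighted substitution} is a map $Gf=\varphi\,(f\circ\Phi)$, where $\varphi$ is a formal series with $\varphi(0)=1$ and $\Phi$ is a formal diffeomorphism fixing $0$. These maps form a group. They act on $\Ps$ from the right and preserve $\delta$ and each $\Ps_{\le j}$. Conjugation by them preserves the order of differential operators.

We repeatedly use that a differential operator in $\xi$ with rational coefficients is zero if it vanishes on some $\Ps_{\ge J}$.

\begin{lemma}\label{lem:comm}
Let $d\ge2$, $k\ge1$ and $J\ge1$. Let $N:\Ps_{\ge J}\to\Ps$ be linear with $N\Ps_j\subset\Ps_{j-k}$. Suppose that for each $s\in\Ps_{\ge J}$ the commutator $[N,s]$ coincides on $\Ps_{\ge J}$ with a differential operator $E_s$ of order at most $k$ with polynomial coefficients. Then
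\[
Nr=r\cdot\big(Z(x)^\top\nabla+g(x)\big)\quad\text{for }r\in\Ps_{\ge J},
\]
where $Z$ and $g$ are homogeneous polynomials of degree $k+1$ and $k$, with values in $\R^d$ and $\R$.
\end{lemma}

\begin{proof}
Put $R=\R\oplus\Ps_{\ge J}$ and $E_1=0$. The ring $R$ has the field of fractions $\R(\xi)$. For $s,t\in R$ we have
\begin{equation}\label{eq:cocycle}
E_{st}=E_s\,t+s\,E_t,\qquad [E_s,t]=[E_t,s].
\end{equation}
Let $s_i=\xi_i^J$ and $\eta_i=(J\xi_i^{J-1})^{-1}\partial_{\xi_i}$. The $\eta_i$ commute, and $[\eta_i,s_j]=\delta_{ij}$. Every differential operator with rational coefficients has a unique form $\sum c_\alpha(\xi)\eta^\alpha$, on which $[\,\cdot\,,s_j]$ acts as $\partial/\partial\eta_j$. By \eqref{eq:cocycle} and the Poincar\'e lemma for polynomials in $\eta$, there is such an operator $E$ of order at most $k+1$ with $[E,s_i]=E_{s_i}$ for all $i$.

For $t\in R$, the operator $E_t-[E,t]$ commutes with every $s_i$, so it is multiplication by a rational function. By \eqref{eq:cocycle}, the map $t\mapsto E_t-[E,t]$ is a derivation $R\to\R(\xi)$. It vanishes on $s_1,\dots,s_d$, and $\R(\xi)$ is algebraic over $\R(s_1,\dots,s_d)$. Hence it is zero. Thus $N-E$ is $R$-linear, and $r'(N-E)r=r(N-E)r'$ for $r,r'\in\Ps_{\ge J}$. It follows that $N-E$ is multiplication by a rational function. Therefore
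\[
N=\sum_{|\alpha|\le k+1}n_\alpha(\xi)\,\partial_\xi^\alpha\quad\text{with }n_\alpha\in\R(\xi).
\]
The operator $N\circ\xi_i^J$ maps $\Ps$ into $\Ps$, so it has polynomial coefficients. Hence $n_\alpha\in\Ps[1/\xi_1]\cap\Ps[1/\xi_2]=\Ps$. Since $N$ lowers degrees by $k$, the polynomial $n_\alpha$ is homogeneous of degree $|\alpha|-k$. It is thus linear for $|\alpha|=k+1$, constant for $|\alpha|=k$, and zero otherwise. This is the asserted form.
\end{proof}

\section{The state equation and its mean response}\label{sec:state}

Fix $T>0$ and a set $\mathsf U$ of control values. Let $\Uad$ consist of the piecewise constant functions $u:[0,T]\to\mathsf U$. A \emph{model} $\Sigma=(d,a,b,h,x_\circ)$ consists of the It\^o equation
\begin{equation}\label{eq:sde}
\dd\bm X^u(t)=a(\bm X^u(t),u(t))\,\dd t+b(\bm X^u(t),u(t))\,\dd\bm B(t),\qquad\bm X^u(0)=x_\circ\in\R^d,
\end{equation}
and an output $h:\R^d\to\R$. The Brownian motion $\bm B$ may have any finite dimension. Outside Section \ref{sec:random}, all models satisfy the following hypothesis.

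\begin{assumption}\label{ass:coef}
For each $u\in\mathsf U$ the maps $a(\cdot,u)$ and $b(\cdot,u)$ are real analytic and globally Lipschitz. The output $h$ is real analytic and grows at most polynomially.
\end{assumption}

The \emph{mean response} of $\Sigma$ is the map $(u,t)\mapsto\E[h(\bm X^u(t))]$ on $\Uad\times[0,T]$. After a translation we take $x_\circ=0$. The generators are
\[
L_u=Q(\cdot,u):\nabla^2+a(\cdot,u)^\top\nabla,\qquad Q=\tfrac12bb^\top,\quad u\in\mathsf U.
\]
Let $\As$ be the free unital real algebra over the alphabet $\mathsf U$. For a word $w=u_1\cdots u_k$ put $L_w=L_{u_1}\cdots L_{u_k}$, and extend linearly to $\As$. The constant $L_w1$ is the coefficient of the empty word in $w$, so it does not depend on the model. Objects of a second model $\tilde\Sigma$ carry a tilde.

\begin{lemma}\label{lem:taylor}
If $\Sigma$ and $\tilde\Sigma$ have the same mean response, then $(L_wh)(0)=(\tilde L_w\tilde h)(0)$ for all $w\in\As$.
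\end{lemma}

\begin{proof}
Apply the values $u_1,\dots,u_k$ for durations $t_1,\dots,t_k$ with sum $t$. Since $\E|\bm X^u(t)|^n=O(t^{n/2})$ for every $n$, replacing $h$ by a function in $C_c^\infty$ that equals $h$ near $0$ changes the response by $O(t^{k+1})$. For $f\in C_c^\infty$, Dynkin's formula shows that the transition semigroup of $L_u$ maps $f$ to $\sum_{j\le k}t^jL_u^jf/j!+O(t^{k+1})$ in the supremum norm. We compose these expansions. The response then has a Taylor expansion in $(t_1,\dots,t_k)$ in which the coefficient of $t_1\cdots t_k$ is $(L_{u_1}\cdots L_{u_k}h)(0)$.
\end{proof}

A calibration searches within some class $\Cs$ of models, possibly of different dimensions. We define
\[
\As_m=\{w\in\As\;|\;L_w\text{ has order at most }m\text{ for every model in }\Cs\}.
\]
These spaces exhaust $\As$ and satisfy $\As_m\As_n\subset\As_{m+n}$ and $[\As_m,\As_n]\subset\As_{m+n-1}$. We say that the operator $L_w$ \emph{belongs to} $\As_m$ if $w$ does. Let $\{0,1\}\subset\mathsf U\subset\R$, and write $F=L_1-L_0$ and $\ad_FD=[F,D]$. Three classes will occur:
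\begin{itemize}
\item $\Cs_{\mathsf{all}}$ contains all models. Each $L_u$ belongs to $\As_2$.
\item $\Cs_{\mathsf{dr}}$ contains the models in which $b$ does not depend on $u$. Here $F$ belongs to $\As_1$, and $\ad_F^jL_0$ belongs to $\As_2$.
\item $\Cs_{\mathsf{add}}\subset\Cs_{\mathsf{dr}}$ contains the models with $a(x,u)=a_0(x)+ue$ for a constant vector $e$, and with $b$ invariant under translation along $e$. Here $\ad_F^jL_0$ belongs to $\As_1$ for $j\ge1$.
\end{itemize}

\begin{definition}\label{def:minimal}
Let $\Sigma\in\Cs$ and $\Os=\operatorname{span}\{1,\,L_wh\;|\;w\in\As\}$.
\begin{enumerate}
\item[1)] $\Sigma$ is \emph{reachable within $\Cs$} if $\{\delta\cdot L_w\;|\;w\in\As_m\}=\Ps_{\le m}$ for all sufficiently large $m$.
\item[2)] $\Sigma$ is \emph{observable} if no nonzero $r\in\Ps$ vanishes on $\Os$. Equivalently, every finite Taylor jet at $0$ is attained in $\Os$.
\end{enumerate}
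\end{definition}

\begin{remark}\label{rem:rank}
1) If the vector fields belonging to $\As_1$ span $\R^d$ at the origin, their products show that $\Sigma$ is reachable. For the class of ordinary differential equations, this includes the classical Lie rank condition. In general, operators of higher order may take the place of the vector fields. This lets the noise carry the effect of one control to all directions.

2) The hypotheses are visible in the data. The rows $\big(L_w1,\,((L_{ww'}h)(0))_{w'\in\As}\big)$, $w\in\As_m$, form a matrix of rank at most $\dim\Ps_{\le m}=\binom{m+d}{d}$. Equality holds for all large $m$ exactly when $\Sigma$ is reachable and observable.
\end{remark}

\section{Identifiability for a deterministic initial state}\label{sec:fixed}

\subsection{Rigidity of intertwining maps}

The next result turns a linear equivalence into a change of coordinates.

\begin{proposition}\label{prop:rigid}
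Let $d\ge2$. Let $\Lambda:\Ps\to\Ps$ be a linear bijection with $\Lambda\delta=\delta$ and $\Lambda\Ps_{\le m}=\Ps_{\le m}$ for $m\ge m_0$. Consider a family of triples $(m,D,\tilde D)$, where $D$ and $\tilde D$ are formal differential operators of order at most $m$ with
\begin{equation}\label{eq:intertwine}
\Lambda(r\cdot D)=(\Lambda r)\cdot\tilde D\quad\text{for all }r\in\Ps.
\end{equation}
Suppose that for each $m>m_0$ every element of $\Ps_m$ equals $\sigma_m(D)(0,\cdot)$ for some triple $(m,D,\tilde D)$. Then there is a weighted substitution $G$ with $GD=\tilde DG$ for all triples.
\end{proposition}

\begin{proof}
For $j\ge m_0$ write $\Lambda=\sum_{k\ge0}\Lambda_k$ on $\Ps_j$, where $\Lambda_k\Ps_j\subset\Ps_{j-k}$. The map $\Lambda_0$ is bijective on $\Ps_j$ for $j>m_0$. If $r\in\Ps_j$ and $j>m_0+k$, then $\Lambda$ preserves $\Ps_{\le j+m-k-1}$. Hence the part of degree $j+m-k$ of \eqref{eq:intertwine} reads
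\begin{equation}\label{eq:graded}
\sum_{l=0}^k\Lambda_{k-l}D_l\,r=\sum_{l=0}^k\tilde D_l\Lambda_{k-l}\,r .
\end{equation}
For a weighted substitution $G$, we may replace $\Lambda$ by $r\mapsto(\Lambda r)\cdot G$ and each $\tilde D$ by $G^{-1}\tilde DG$. This preserves all hypotheses. We call it \emph{applying} $G$.

\emph{Step 1: the leading part.} Taking $r=\delta$ in \eqref{eq:intertwine} gives $\Lambda_0\big(\sigma_m(D)(0,\cdot)\big)=\sigma_m(\tilde D)(0,\cdot)$ for $m>m_0$. Together with \eqref{eq:graded} for $k=0$, this yields
\[
\Lambda_0(sr)=(\Lambda_0s)(\Lambda_0r)\quad\text{for }r,s\in\Ps_{\ge m_0+1}.
\]
Therefore $\Theta r=\Lambda_0(sr)/\Lambda_0s$ does not depend on the nonzero $s\in\Ps_{\ge m_0+1}$. It defines an injective algebra homomorphism $\Theta:\Ps\to\R(\xi)$ that extends $\Lambda_0$. For $n>m_0$, the power $(\Theta\xi_i)^n=\Lambda_0(\xi_i^n)$ lies in $\Ps_n$. By unique factorization, $\Theta\xi_i$ is a linear form. Thus $\Theta$ is an invertible linear change of variables. After applying a linear substitution $G_0$, we have $\Lambda_0=\mathrm{id}$ in large degrees and $\tilde D_0=D_0$ for all triples.

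\emph{Step 2: induction.} Let $k\ge1$. Suppose that $\Lambda_0=\mathrm{id}$ and $\Lambda_1=\dots=\Lambda_{k-1}=0$ on $\Ps_{\ge J}$, where $J>m_0$. Then \eqref{eq:graded} becomes
\begin{equation}\label{eq:key}
[\Lambda_k,D_0]=\tilde D_k-D_k\quad\text{on }\Ps_{\ge J+k}.
\end{equation}
By \eqref{eq:components}, the right-hand side is a differential operator in $\xi$ of order at most $k$. On the left, $D_0$ can be any homogeneous polynomial of degree above $m_0$. Lemma \ref{lem:comm} gives $\Lambda_kr=r\cdot(Z^\top\nabla+g)$ on $\Ps_{\ge J+k}$, with $Z$ and $g$ homogeneous of degree $k+1$ and $k$. Define
\[
(G_kf)(x)=(1-g(x))\,f(x-Z(x)).
\]
Then $G_k=\mathrm{id}-(Z^\top\nabla+g)$ up to terms that raise the degree in $x$ by at least $2k$. Applying $G_k$ leaves $\Lambda_0,\dots,\Lambda_{k-1}$ unchanged and makes $\Lambda_k$ vanish in large degrees. By \eqref{eq:graded}, we then have $\tilde D_l=D_l$ for $l\le k$ and all triples.

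\emph{Step 3: the limit.} The map $G_k-\mathrm{id}$ raises the order of vanishing by at least $k$. Hence $G^{(k)}=G_0G_1\cdots G_k$ converges coefficientwise to a weighted substitution $G$. For each original triple, $D-(G^{(k)})^{-1}\tilde DG^{(k)}$ raises the order of vanishing by more than $k-m$. Letting $k\to\infty$ gives $GD=\tilde DG$.
\end{proof}

\subsection{Uniqueness of the minimal model}

\begin{theorem}\label{thm:main}
Let $\Cs$ be any class of models satisfying Assumption \ref{ass:coef}. Let $\Sigma\in\Cs$ have dimension $d\ge2$ and be observable and reachable within $\Cs$. Suppose that $\tilde\Sigma\in\Cs$ has the same mean response.
\begin{enumerate}
\item[\rm1)] We have $\tilde d\ge d$.
\item[\rm2)] If $\tilde d=d$, there is a unique germ of an analytic diffeomorphism $\Phi$ with $\Phi(\tilde x_\circ)=x_\circ$ and
\begin{equation}\label{eq:conj}
\tilde h=h\circ\Phi,\qquad\tilde L_u(f\circ\Phi)=(L_uf)\circ\Phi\quad\text{for all }u\in\mathsf U\text{ and smooth }f.
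\end{equation}
\item[\rm3)] If, in addition, $Q(\cdot,u)$ and $\tilde Q(\cdot,u)$ are positive definite everywhere for one $u\in\mathsf U$, then $\Phi$ extends to an analytic diffeomorphism of $\R^d$. The processes $\Phi(\tilde{\bm X}^u)$ and $\bm X^u$ then have the same law for every $u\in\Uad$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Suppose that $\delta\cdot\tilde L_w=0$, and put $r=\delta\cdot L_w$. Then $r[1]=\tilde L_w1=0$. By Lemma \ref{lem:taylor},
\[
r[L_{w'}h]=(\tilde L_w\tilde L_{w'}\tilde h)(0)=0\quad\text{for all }w'\in\As .
\]
Observability gives $r=0$. Hence $\delta\cdot\tilde L_w\mapsto\delta\cdot L_w$ is a well-defined linear map. Since $\tilde\Sigma\in\Cs$, the space $\{\delta\cdot\tilde L_w\,|\,w\in\As_m\}$ lies in $\tilde\Ps_{\le m}$. For large $m$ it is mapped onto $\Ps_{\le m}$. Thus $\binom{m+\tilde d}{\tilde d}\ge\binom{m+d}{d}$, that is, $\tilde d\ge d$.

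2) If $\tilde d=d$, the same count shows that $\tilde\Sigma$ is reachable and that the map is bijective on $\Ps_{\le m}$ for large $m$. Its inverse $\Lambda$ and the triples $(m,L_w,\tilde L_w)$, $w\in\As_m$, satisfy the hypotheses of Proposition \ref{prop:rigid}. We obtain $Gf=\varphi\,(f\circ\Phi)$ with $GL_w=\tilde L_wG$ for all $w$. Consequently,
\[
(\tilde L_w\varphi)(0)=L_w1=\tilde L_w1,\qquad(\tilde L_wGh)(0)=(L_wh)(0)=(\tilde L_w\tilde h)(0).
\]
Since $\tilde\Sigma$ is reachable, $\varphi=1$ and $Gh=\tilde h$. So \eqref{eq:conj} holds for formal series, and $\tilde L_w\tilde h=(L_wh)\circ\Phi$.

By observability there are $w_1,\dots,w_d$ for which $H=(L_{w_i}h)_{i=1}^d$ is an analytic chart at $0$. Then $\Phi=H^{-1}\circ\tilde H$. This proves that $\Phi$ converges and is unique. The identities \eqref{eq:conj} between analytic coefficients therefore hold near $0$.

3) By \eqref{eq:conj}, $\Phi$ is a local isometry between the analytic metrics $\tilde Q(\cdot,u)^{-1}$ and $Q(\cdot,u)^{-1}$. Both are complete, because $b$ and $\tilde b$ grow at most linearly. An isometry between connected open subsets of complete, simply connected analytic Riemannian manifolds extends to a global analytic isometry \cite[Chapter VI, Corollary 6.4]{KN}. By analyticity, \eqref{eq:conj} holds everywhere. Thus $\Phi(\tilde{\bm X}^u)$ solves the martingale problem of \eqref{eq:sde}, which is well posed.
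\end{proof}

\subsection{A finite rank condition}

Both hypotheses follow from one condition on finitely many Taylor coefficients. The \emph{$3$-jet} of an operator $Q:\nabla^2+a^\top\nabla$ is the pair of Taylor polynomials of degree $3$ of $Q$ and $a$ at $0$.

\begin{proposition}\label{prop:generic}
\begin{enumerate}
\item[\rm1)] Suppose that the operators $L_w$ with $w\in\As_2$ and $L_w1=0$ attain every $3$-jet. Then $\Sigma$ is reachable within $\Cs$, and it is observable for every nonconstant output $h$.
\item[\rm2)] Let $\{0,1\}\subset\mathsf U\subset\R$ and $\Cs=\Cs_{\mathsf{dr}}$. Consider models with $a(x,u)=a_0(x)+ua_1(x)$ and $b(x)\in\R^{d\times d}$. There is a nonzero polynomial in finitely many Taylor coefficients of $(a_0,a_1,b)$ at $x_\circ$ such that the condition in {\rm1)} holds whenever this polynomial does not vanish.
\end{enumerate}
\end{proposition}

\begin{proof}
1) The hypothesis and the empty word give $\{\delta\cdot L_w\,|\,w\in\As_2\}=\Ps_{\le2}$. Operators with the $3$-jets of $\partial_k^2$ and $x_k\partial_i\partial_j$ have a commutator that belongs to $\As_3$ and has the symbol $2\xi_i\xi_j\xi_k$ at $0$. Taking products, we see that the symbols at $0$ of the operators belonging to $\As_m$ fill $\Ps_m$ for every $m\ge2$. Reachability follows by induction on $m$.

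Let $\Os_*$ be the span of the lowest-order homogeneous Taylor terms of the elements of $\Os$. An operator with vanishing $3$-jet raises the order of vanishing by at least $2$. Hence $\Os_*$ is invariant under $\partial_i$, $x_j\partial_i$ and $x_1^2\partial_1$, which change degrees by $-1$, $0$ and $1$. It contains $1$ and the lowest term of $h-h(0)$. The operators $\partial_i$ produce a nonzero linear form from this term, and the $x_j\partial_i$ then produce $x_1$. Next, $x_1^2\partial_1$ produces all powers of $x_1$, and the $x_j\partial_1$ produce all monomials. So every finite jet is attained in $\Os$.

2) Let $D^{(1)},\dots,D^{(n)}$ be operators with polynomial coefficients of degree at most $3$ that form a basis of the $3$-jets. The operators $\ad_F^{4i}L_0$, $1\le i\le n$, belong to $\As_2$. The determinant of their $3$-jets is a polynomial in finitely many Taylor coefficients of $(a_0,a_1,b)$.

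To see that it is nonzero, take $F=\partial_1$, so that $\ad_F$ differentiates coefficients with respect to $x_1$. Let $I$ integrate coefficients from $0$ in $x_1$, and prescribe the Taylor series of $L_0$ as $\Delta+\sum_iI^{4i}D^{(i)}$. This is possible with $b=(2Q)^{1/2}$ near $0$. Then $\ad_F^{4i}L_0$ has the $3$-jet $D^{(i)}$ for each $i$.
\end{proof}

The condition in 1) also covers controls in the diffusion. In $\Cs_{\mathsf{all}}$ it holds as soon as the $3$-jets of the generators $L_u$, $u\in\mathsf U$, span the space of $3$-jets.

\section{Identifiability for an arbitrary initial distribution}\label{sec:random}

A random initial state does not single out a point at which jets can be compared. We replace jets by traces, which also removes the need for analyticity.

Let $\M$ be a closed connected smooth manifold of dimension $d\ge2$. Let $L$ be given in charts by $Q:\nabla^2+a^\top\nabla$, with smooth real coefficients and $Q$ positive definite, and let $F$ be a smooth vector field. The state is the diffusion with generator $L_{u(t)}=L+u(t)F$, where $\mathsf U=\{0,1\}$. Its initial distribution $\mu$ is arbitrary, and the output $h\in C^\infty(\M)$ is nonconstant. We denote by $\Bs$ the complex unital algebra of operators on $C^\infty(\M;\mathbb C)$ generated by $L$, $F$ and $e^{tL}$, $t>0$.

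\begin{assumption}\label{ass:compact}
\begin{enumerate}
\item[1)] $F$ has finitely many zeros and does not preserve the invariant measure of $L$.
\item[2)] For every nonconstant $f\in C^\infty(\M;\mathbb C)$, the space $\mathbb C+\Bs f$ is dense in $L^2(\M)$.
\item[3)] At any four distinct points where $F\neq0$, the linear combinations of the operators $\ad_F^jL$, $j\ge0$, simultaneously attain arbitrary values of their coefficients $(Q,\nabla Q,a)$.
\end{enumerate}
\end{assumption}

These conditions do not involve $h$ or $\mu$. Until Theorem \ref{thm:compact}, we consider two models that satisfy them and have the same mean response. The response $\mu(e^{t_1L_{u_1}}\cdots e^{t_kL_{u_k}}h)$ is analytic for $t_i>0$, because the semigroups are analytic, and it is smooth up to $t_i=0$. Analytic continuation and differentiation therefore give
\begin{equation}\label{eq:moments}
\mu(Bh)=\tilde\mu(\tilde B\tilde h),
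\end{equation}
whenever $B\in\Bs$ and $\tilde B\in\tilde\Bs$ are given by the same expression in the generators.

\subsection{Recovery of traces}

\begin{lemma}\label{lem:total}
Let $f$ be smooth and nonconstant, and let $\nu$ be a complex measure with $\nu(Bf)=0$ for all $B\in\Bs$. Then $\nu=0$.
\end{lemma}

\begin{proof}
The functionals $\nu(Le^{tL}\,\cdot)$ and $\nu(Fe^{tL}\,\cdot)$ are continuous on $L^2$ and vanish on $\mathbb C+\Bs f$. So they are zero. Letting $t\to0$ shows that $\nu$ is invariant for both $L$ and $F$. By ellipticity, $\nu$ is a multiple of the invariant measure of $L$. Assumption \ref{ass:compact}-1) gives $\nu=0$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $t>0$ and $K=L_we^{tL}$, where $L_w1=0$. For $z\ne0$ let $\Pi$ be the Riesz projection of $K$ at $z$, which is zero if $z$ is not an eigenvalue. Then
\begin{equation}\label{eq:riesz}
\mu(B\Pi B'h)=\tilde\mu(\tilde B\tilde\Pi\tilde B'\tilde h)\quad\text{for }B,B'\in\Bs,
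\end{equation}
and $\tr K=\tr\tilde K$.
\end{lemma}

\begin{proof}
The operator $K$ is smoothing and hence of trace class. The series $\sum_{j\ge1}\zeta^{-j-1}\mu(BK^jB'h)$ converges for large $|\zeta|$. It extends meromorphically to $\mathbb C\setminus\{0\}$, with residue $\mu(B\Pi B'h)$ at $z$. So \eqref{eq:riesz} follows from \eqref{eq:moments}.

Since $K1=0$, we have $\Pi1=0$, and the range of $\Pi$ contains no nonzero constant. The vectors $\Pi B'h$ fill this range by Assumption \ref{ass:compact}-2). The functionals $\mu(B\,\cdot)$ separate its points by Lemma \ref{lem:total}. Hence the matrix $(\mu(B\Pi B'h))_{B,B'}$ has the same rank as $\Pi$. Thus $K$ and $\tilde K$ have the same nonzero eigenvalues, with algebraic multiplicities. By Lidskii's theorem \cite[Theorem 3.7]{Simon}, the trace is their sum.
\end{proof}

We recall the heat trace expansion; see \cite[Chapter 1]{Gilkey}. Let $L$ have the positive definite principal symbol $p=\xi^\top Q\xi$, where a term of order zero is now allowed. For a differential operator $D$ of order at most $m$,
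\begin{equation}\label{eq:heat}
\tr(De^{tL})\sim\sum_{s\ge0}c_s(D,L)\,t^{(s-d-m)/2},\qquad
c_0(D,L)=\frac{\mathrm i^m}{(2\pi)^d}\int_{T^*\M}\sigma_m(D)\,e^{-p}\,\dd x\,\dd\xi .
\end{equation}
Each $c_s$ is the integral of a locally computed density, namely a coefficient of the kernel on the diagonal. This density does not change when $D$ and $L$ are conjugated by a positive function.

Let $s\in\{1,2\}$, and let $D'-D$ and $L'-L$ have order at most $m-s$ and $2-s$. In the symbol expansion of the heat parametrix, $e^{tL'}$ and $e^{tL}$ first differ in term number $s$, by $t\,\mathrm i^{2-s}\sigma_{2-s}(L'-L)e^{-tp}$. Therefore
\begin{equation}\label{eq:heatdiff}
c_s(D',L')-c_s(D,L)=\frac{\mathrm i^{m-s}}{(2\pi)^d}\int_{T^*\M}\big[\sigma_{m-s}(D'-D)-\sigma_m(D)\,\sigma_{2-s}(L'-L)\big]e^{-p}\,\dd x\,\dd\xi .
\end{equation}
Finally, there is a smooth positive measure $\lambda$ on $S=\{p=1\}\subset T^*\M$ such that
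\begin{equation}\label{eq:radial}
\int_{T^*\M}H\,e^{-p}\,\dd x\,\dd\xi=\Gamma\Big(\frac{d+k}{2}\Big)\int_SH\,\dd\lambda
\end{equation}
whenever $H$ is homogeneous of degree $k>-d$ in $\xi$.

\subsection{Recovery of the state space and the noise}

Let $E_0=L,E_1,E_2,\dots$ list the operators $\ad_F^jL$, their pairwise commutators, and $F$. We assign to them the orders $m_j=2$, $3$ and $1$, respectively, and write $y_j=\sigma_{m_j}(E_j)$. The list $y=(y_j)$ thus consists of $p_j=\sigma_2(\ad_F^jL)$, the Poisson brackets $\{p_i,p_j\}$, and $v=\sigma_1(F)$.

Put $\Omega=\{v\ne0\}\subset T^*\M$. By Assumption \ref{ass:compact}-3), the differentials of the $p_j$ span the cotangent space at every point of $\Omega$. Moreover, $y$ is injective on $\Omega$. Indeed, the $p_j$ determine the base point and $\pm\xi$, and $v$ determines the sign.

\begin{lemma}\label{lem:manifold}
There is a diffeomorphism $\M\to\tilde\M$ that carries $Q$ to $\tilde Q$ and $F$ to $\tilde F$.
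\end{lemma}

\begin{proof}
Since $c_0(L,L)\neq0$, Lemma \ref{lem:trace} and \eqref{eq:heat} give $d=\tilde d$. We apply them also to all products of the $E_j$. By \eqref{eq:radial}, the images of $\lambda$ under $y$ and of $\tilde\lambda$ under $\tilde y$ have the same moments. They have compact support, so they coincide, and $y(S)=\tilde y(\tilde S)$.

By homogeneity, $\chi=\tilde y^{-1}\circ y$ is a bijection $\Omega\to\tilde\Omega$ that commutes with multiplication by nonzero scalars. It is a homeomorphism, since $S$ and $\tilde S$ are compact. It is a diffeomorphism, since the $p_j$ and the $\tilde p_j$ provide local coordinates. It preserves the brackets $\{p_i,p_j\}$ and is therefore symplectic. Being homogeneous, it preserves the canonical one-form $\xi^\top\dd x$.

Consider four pairwise non-proportional covectors in $\Omega$ and their four sequences $(p_j)_{j\ge0}$. If the covectors lie in a two-dimensional subspace of one fiber, these sequences are linearly dependent, because quadratic forms on a plane form a space of dimension three. Conversely, by Assumption \ref{ass:compact}-3), a linear dependence splits into dependences among the tensors $\xi\otimes\xi$ over each base point. Up to three pairwise non-proportional covectors have independent tensors $\xi\otimes\xi$. So a dependence forces all four covectors into one fiber.

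Any two non-proportional covectors in one fiber of $\Omega$ can be completed to four in their plane. Hence $\chi$ and $\chi^{-1}$ map fibers to fibers. As $\chi$ preserves the canonical one-form, it is the cotangent lift of a diffeomorphism $\{F\ne0\}\to\{\tilde F\ne0\}$. This map carries $F$ to $\tilde F$ and is an isometry for $Q^{-1}$ and $\tilde Q^{-1}$. Removing finitely many points does not change distances when $d\ge2$. So it extends to a distance-preserving bijection $\M\to\tilde\M$, which is smooth by the Myers-Steenrod theorem \cite[Chapter IV, Theorem 3.10]{KN}.
\end{proof}

\subsection{Recovery of the drift, the output and the initial distribution}

\begin{lemma}\label{lem:lower}
Let $L'$ and $L''$ be real operators on $\M$ with principal symbol $p$, and let $L''-L'$ have order at most $2-s$, where $s\in\{1,2\}$. Form the lists $E_j'$ and $E_j''$ from $(L',F)$ and $(L'',F)$. Suppose that $c_s(D',L')=c_s(D'',L'')$ for all corresponding nonempty products $D'$ and $D''$ of their members.
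\begin{enumerate}
\item[\rm1)] If $s=1$, then $\sigma_1(L''-L')=2\theta^\top Q\xi$ for a closed one-form $\theta$ with $\theta(F)=0$.
\item[\rm2)] If $s=2$, then $L''=L'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta_j=\sigma_{m_j-s}(E_j''-E_j')$, which is zero for the entry $F$. A product of total order $m$ has the symbol $g(y)$, where $g$ is a monomial with $\sum_jm_jy_j\partial_jg=mg$. Inserting this into \eqref{eq:heatdiff} and \eqref{eq:radial} gives
\begin{equation}\label{eq:tangent}
\int_S\Big[\sum_j\partial_jg(y)\big(\beta_j-\tfrac12m_jy_j\beta_0\big)-\tfrac{d-s}2\,g(y)\beta_0\Big]\dd\lambda=0 .
\end{equation}
The choices $g=y_0$ and $g=1$ give the same integrand, because $y_0=1$ on $S$. So \eqref{eq:tangent} holds for all polynomials. By approximation in $C^1$, it holds for all smooth functions $g$ of finitely many variables.

Fix $\omega\in S\cap\Omega$. By compactness, for large $n$ the map $(y_0,\dots,y_n)$ on $S$ is an immersion at $\omega$ and takes its value at $\omega$ nowhere else. Near that value, its image is a submanifold. In \eqref{eq:tangent} take $g=g_1g_2$, where $g_1$ vanishes on this submanifold and $g_2$ is arbitrary with small support. It follows that $(\beta_j-\frac12m_jy_j\beta_0)_{j\le n}$ is tangent to the submanifold. The vector $(m_jy_j)_j$ is the derivative of $y$ in the radial direction. Using homogeneity and the fact that the $\dd p_j$ span, we obtain a unique smooth vector field $Y$ on $\Omega$ with
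\[
Yy_j=\beta_j\quad\text{for all }j .
\]

Choose a chart centered at a point with $F\ne0$, and write $Y=\sum_i(\alpha_i(\xi)\partial_{x_i}+\theta_i(\xi)\partial_{\xi_i})$ on its fiber. By Assumption \ref{ass:compact}-3), for every function $q$ that is quadratic in $\xi$, the restriction of $Yq$ to this fiber is a homogeneous polynomial of degree $2-s$. Taking $q=x_i\xi_1^2$ and $q=x_i\xi_2^2$, we find that $\alpha_i\xi_1^2$ and $\alpha_i\xi_2^2$ are polynomials of degree less than $2$. This forces $\alpha_i=0$. Taking $q=\xi_i^2$ and $q=\xi_i\xi_j$ with $j\ne i$, we find that $f_i=\theta_i\xi_i$ is a polynomial and that $\xi_i\xi_j$ divides $f_i\xi_j^2+f_j\xi_i^2$. Hence $\xi_i$ divides $f_i$, and $\theta_i$ is a homogeneous polynomial of degree $1-s$.

If $s=2$, then $Y=0$. Thus $\beta_0=0$, which proves 2).

If $s=1$, then $Y=\theta(x)^\top\nabla_\xi$ and $\beta_0=2\theta^\top Q\xi$. The latter identity extends $\theta$ smoothly to $\M$. From $Yv=0$ we get $\theta(F)=0$. The commutators in our list give $Y\{p_i,p_j\}=\{Yp_i,p_j\}+\{p_i,Yp_j\}$. So $Y$ preserves the Poisson bracket, which means $\dd\theta=0$.
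\end{proof}

\begin{theorem}\label{thm:compact}
Let $(\M,L,F,h,\mu)$ and $(\tilde\M,\tilde L,\tilde F,\tilde h,\tilde\mu)$ be smooth elliptic models on closed connected manifolds of dimension at least two, with nonconstant outputs. Suppose that both satisfy Assumption \ref{ass:compact} and that they have the same mean response. Then there is a diffeomorphism $\M\to\tilde\M$ that carries $(L,F,h,\mu)$ to $(\tilde L,\tilde F,\tilde h,\tilde\mu)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:manifold} we may assume $\tilde\M=\M$, $\tilde Q=Q$ and $\tilde F=F$. Lemmas \ref{lem:trace} and \ref{lem:lower}-1) give $\tilde L=L+2\theta^\top Q\nabla$, with $\theta$ closed and $\theta(F)=0$. Locally, $\theta=\dd\log\varphi$ with $\varphi>0$ and $F\varphi=0$. Then
\[
\varphi^{-1}L\varphi=\tilde L+q,\qquad\varphi^{-1}F\varphi=F
\]
as operators, where the function $q=(L\varphi)/\varphi$ is globally defined. By locality, $(\tilde L+q,F)$ has the same heat coefficients as $(L,F)$, and hence as $(\tilde L,F)$. Lemma \ref{lem:lower}-2) gives $q=0$. Thus $\varphi$ is annihilated by $L$ and $F$, and so by every $\ad_F^jL$. Assumption \ref{ass:compact}-3) gives $\dd\varphi=0$. Therefore $\tilde L=L$.

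For small $t$, the operator $K=Le^{tL}$ has nonzero trace, so it has a nonzero eigenvalue. Let $\Pi$ be the corresponding Riesz projection. By \eqref{eq:riesz} and Lemma \ref{lem:total}, the rule $\Pi B'h\mapsto\Pi B'\tilde h$ defines a linear map of the finite-dimensional range of $\Pi$ into itself. Let $f$ be an eigenvector, with eigenvalue $c$. It is nonconstant, and \eqref{eq:riesz} gives $(\mu-c\tilde\mu)(Bf)=0$ for all $B\in\Bs$. By Lemma \ref{lem:total}, $\mu=c\tilde\mu$, so $\mu=\tilde\mu$. Now \eqref{eq:moments} and Lemma \ref{lem:total} show that $h-\tilde h$ is constant. Its integral against $\mu$ vanishes, so $h=\tilde h$.
\end{proof}

\begin{proposition}\label{prop:generic2}
Consider the reversible generators $L=\rho^{-1}\operatorname{div}(\rho\,Q\nabla\,\cdot)$, where $\rho$ is a smooth positive density on $\M$. Assumption \ref{ass:compact} holds for a residual set of triples $(Q,\rho,F)$ in the $C^\infty$ topology.
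\end{proposition}

\begin{proof}
Condition 1) holds on an open dense set, by transversality of $F$ to the zero section and because $\operatorname{div}(\rho F)\not\equiv0$ is an open dense condition.

For 2), let $\psi_0=1,\psi_1,\dots$ be orthogonal eigenfunctions of $L$ in $L^2(\rho)$. Consider the triples for which the first $n+1$ eigenvalues are simple and $\langle\psi_i,F\psi_j\rangle\ne0$ for $1\le i,j\le n$. They form an open set, and we show that it is dense. Conjugation by the square root of the density of $\rho$ with respect to the Riemannian volume turns $L$ into a Schr\"odinger operator. Such an operator has simple spectrum for generic potentials \cite{Uhlenbeck}. Through the ground state, a small change of the potential corresponds, up to a constant, to a small change of $\rho$. Moreover, $F\mapsto\langle\psi_i,F\psi_j\rangle$ is a nonzero functional, because $\psi_j$ is nonconstant and $\psi_i$ vanishes on no open set.

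Take a triple in the intersection of these sets over $n$, and let $f$ be nonconstant. The closure of $\mathbb C+\Bs f$ is invariant under $e^{tL}$ and $Fe^{tL}$. So it contains some $\psi_j$ with $j\ge1$, then $F\psi_j$, and then every $\psi_i$. This proves 2).

For 3), use charts in which $F=\partial_1$. There $a=\operatorname{div}Q+Q\nabla\log\rho$, and $\ad_F^{2i}L$ has the data
\[
\big(\partial_1^{2i}Q,\ \partial_1^{2i}\nabla Q,\ \partial_1^{2i}a\big),\qquad i=1,\dots,n .
\]
The $i$-th entry depends only on derivatives of $(Q,\rho)$ of order at most $2i+1$. It is an invertible affine function of $(\partial_1^{2i}Q,\partial_1^{2i}\nabla Q,\partial_1^{2i}\nabla\log\rho)$ when the other derivatives are fixed. Collect these data at four points into a matrix with $n$ rows. By this triangular structure, the matrix depends submersively on the jets of $(Q,\rho,F)$ at the four points, as long as $F\ne0$ there. The number of columns does not depend on $n$. So for large $n$ the matrices without full column rank form a finite union of submanifolds of codimension greater than $4d$. By the multijet transversality theorem \cite[Chapter II, Theorem 4.13]{GG}, a residual set of triples avoids them at all quadruples of distinct points.
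\end{proof}

\section{Examples}\label{sec:examples}

We return to the setting of Theorem \ref{thm:main}, with $\mathsf U=[0,1]$.

\subsection{Ornstein-Uhlenbeck and other Gaussian processes}

Consider in $\R^2$ the model
\[
\dd\bm X=\big(u\,(1,1)^\top-\operatorname{diag}(1,2)\bm X\big)\,\dd t+\varsigma\,\dd\bm B,\qquad h(x)=x_1+x_2 .
\]
It is reachable within $\Cs_{\mathsf{add}}$ and observable in the classical sense of \cite{HK}. Its mean response does not depend on $\varsigma$, although the models with $\varsigma=0$ and $\varsigma=1$ are not conjugate. Here $\Os$ contains only affine functions. So our observability condition cannot be replaced by the classical one.

The model class also matters. Let $k(\tau,x)=(4\pi\tau)^{-1/2}e^{-x^2/4\tau}$. For $\epsilon\in\{0,1\}$, start the following model at the origin:
\[
\dd X_1=X_2\,\dd t+\sqrt{2+\epsilon u\cos X_2}\;\dd B,\quad\dd X_2=u\,\dd t,\quad
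h(x)=k\big(1-\tfrac\epsilon2\sin x_2,\,x_1\big)e^{-x_2^2}.
\]
Then $X_2$ is deterministic, and $X_1(t)$ is Gaussian with variance $2t+\epsilon\sin X_2(t)$. Both models have the mean response $k\big(1+t,\int_0^tX_2\,\dd s\big)e^{-X_2(t)^2}$. They are not conjugate, since only one has a control-dependent diffusion.

For $\epsilon=0$ we have $F=\partial_2$ and $[F,L_0]=\partial_1$. This model is reachable within $\Cs_{\mathsf{add}}$. It is observable, because a Gaussian solves no nontrivial differential equation with constant coefficients. So it is the unique two-dimensional fit in $\Cs_{\mathsf{add}}$, up to local conjugacy, but not in $\Cs_{\mathsf{all}}$. In particular, reachability cannot be weakened to $\{\delta\cdot L_w\,|\,w\in\As\}=\Ps$.

\subsection{The stochastic Prandtl-Tomlinson model}

We take the bath model of \cite{BDV,Mueller} and use the position of the trap as the control. The tracer is $X_1$, and the bath particles are $X_2,\dots,X_d$, where $d\ge2$. Put
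\[
\vartheta_k=q_k(x_1-x_k),\qquad Z_k=\gamma_1^{-1}\partial_1-\gamma_k^{-1}\partial_k,\qquad k=2,\dots,d,
\]
with frictions $\gamma_i>0$ and wave numbers $q_k>0$. For trap stiffness $\kappa>0$, amplitudes $V_{0,k}\ne0$ and a constant matrix $Q$, the generator is
\[
L_u=Q:\nabla^2-\frac{\kappa}{\gamma_1}(x_1-u)\partial_1+\sum_{k=2}^dV_{0,k}\,q_k\sin(\vartheta_k)\,Z_k .
\]
The output is the tracer position $h=x_1$.

\begin{proposition}
If the $q_k$ are distinct, this model is observable and reachable within $\Cs_{\mathsf{add}}$ at every deterministic initial state. Hence no model in $\Cs_{\mathsf{add}}$ with fewer variables has the same mean response, and every such model with $d$ variables is locally conjugate to it.
\end{proposition}

\begin{proof}
Here $F$ is a nonzero multiple of $\partial_1$. For $j\ge2$,
\[
\ad_{\partial_1}^jL_0=\sum_{k=2}^dV_{0,k}\,q_k^{j+1}\sin(\vartheta_k+j\pi/2)\,Z_k .
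\]
A Vandermonde argument with the nodes $\pm\mathrm iq_k$ shows that $\cos(\vartheta_k)Z_k$ and $\sin(\vartheta_k)Z_k$ belong to $\As_1$. Together with $\partial_1$ they span $\R^d$ at every point. Reachability follows from Remark \ref{rem:rank}.

Let $\bar\Os$ consist of the complex formal series at $x_\circ$ all of whose finite jets are attained in the complexification of $\Os$. This space is invariant under every $L_w$. Put $W_k=e^{\mathrm i\vartheta_k}Z_k$. Then $W_kx_1=e^{\mathrm i\vartheta_k}/\gamma_1$. Each $Z_k\vartheta_l$ is a positive constant. So for every nonzero multi-index $n\ge0$, the field $W_k$ maps $e^{\mathrm in\cdot\vartheta}$ to a nonzero multiple of $e^{\mathrm in\cdot\vartheta+\mathrm i\vartheta_k}$. Hence $\bar\Os$ contains $1$ and all these exponentials. It therefore contains every formal series in $\vartheta$.

Suppose that $\bar\Os$ contains $x_1^lf(\vartheta)$ for all $l\le m$ and all series $f$. We have
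\[
L_0\big(x_1^me^{\mathrm in\cdot\vartheta}\big)=-\frac{\mathrm i\kappa}{\gamma_1}(q\cdot n)\,x_1^{m+1}e^{\mathrm in\cdot\vartheta}+\sum_{l\le m}x_1^lf_l(\vartheta)
\]
with analytic $f_l$. Thus $x_1^{m+1}e^{\mathrm in\cdot\vartheta}\in\bar\Os$ for every nonzero $n\ge0$. The span of these exponentials contains $e^{\mathrm i\vartheta_2}$ times every polynomial in the $e^{\mathrm i\vartheta_k}$, so it attains all jets in $\vartheta$. This completes the induction. Since $(x_1,\vartheta)$ are coordinates on $\R^d$, the model is observable. Theorem \ref{thm:main} gives the last assertion.
\end{proof}

The numerical experiments in \cite{BDV} start this model in equilibrium and fit a single correlation function. That setting is not covered by our theorems.

\begin{thebibliography}{99}\small
\bibitem{ABE} {\sc Arendt, W., Biegert, M., and ter Elst, A.~F.~M.} Diffusion determines the manifold. {\em J. Reine Angew. Math. 667} (2012), 1--25.
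\bibitem{BDV} {\sc Bartsch, J., Denk, R., and Volkwein, S.} Adjoint-based calibration of nonlinear stochastic differential equations. arXiv:2311.18422 (2023).
\bibitem{Browning} {\sc Browning, A.~P., Chappell, M.~J., Rahkooy, H., Loman, T.~E., and Baker, R.~E.} Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241 (2025).
\bibitem{DS} {\sc Duistermaat, J.~J., and Singer, I.~M.} Order-preserving isomorphisms between algebras of pseudo-differential operators. {\em Comm. Pure Appl. Math. 29} (1976), 39--47.
\bibitem{Fliess74} {\sc Fliess, M.} Matrices de Hankel. {\em J. Math. Pures Appl. 53} (1974), 197--222.
\bibitem{Fliess83} {\sc Fliess, M.} R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives. {\em Invent. Math. 71} (1983), 521--537.
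\bibitem{Garcia} {\sc Garcia, C., Perea Dur\'an, L., Venezia, A., and Conradie, A.} From the stochastic embedding sufficiency theorem to a superspace diffusion framework. arXiv:2603.20423 (2026).
\bibitem{Gilkey} {\sc Gilkey, P.~B.} {\em Invariance Theory, the Heat Equation, and the Atiyah-Singer Index Theorem}, second ed. CRC Press, 1995.
\bibitem{GG} {\sc Golubitsky, M., and Guillemin, V.} {\em Stable Mappings and Their Singularities}. Springer, 1973.
\bibitem{HK} {\sc Hermann, R., and Krener, A.~J.} Nonlinear controllability and observability. {\em IEEE Trans. Automat. Control 22} (1977), 728--740.
\bibitem{Jakubczyk} {\sc Jakubczyk, B.} Existence and uniqueness of realizations of nonlinear systems. {\em SIAM J. Control Optim. 18} (1980), 455--471.
\bibitem{Kalman} {\sc Kalman, R.~E.} Mathematical description of linear dynamical systems. {\em J. SIAM Control Ser. A 1} (1963), 152--192.
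\bibitem{KN} {\sc Kobayashi, S., and Nomizu, K.} {\em Foundations of Differential Geometry}, vol.~I. Interscience, 1963.
\bibitem{LP} {\sc Lindquist, A., and Picci, G.} {\em Linear Stochastic Systems}. Springer, 2015.
\bibitem{Mueller} {\sc M\"uller, B., Berner, J., Bechinger, C., and Kr\"uger, M.} Properties of a nonlinear bath: experiments, theory, and a stochastic Prandtl--Tomlinson model. {\em New J. Phys. 22} (2020), 023014.
\bibitem{Simon} {\sc Simon, B.} {\em Trace Ideals and Their Applications}, second ed. American Mathematical Society, 2005.
\bibitem{Sussmann} {\sc Sussmann, H.~J.} Existence and uniqueness of minimal realizations of nonlinear systems. {\em Math. Systems Theory 10} (1977), 263--284.
\bibitem{Uhlenbeck} {\sc Uhlenbeck, K.} Generic properties of eigenfunctions. {\em Amer. J. Math. 98} (1976), 1059--1078.
\bibitem{Wang} {\sc Wang, Y., Wang, W., Li, H., Gong, M., and Zhang, K.} Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228 (2026).
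\end{thebibliography}

\end{document}
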